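# SAMPLE AND SPLIT: HOW MANY DIAGONALS DOES UNBALANCED OPTIMAL TRANSPORT NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we determine how many distinct displacements a transport plan must use to be nearly optimal for the Unbalanced Optimal Transport (UOT) problem between two images. Each displacement is one block, or *diagonal*, of the Main Diagonal Block method, and pruning at radius $T$ leaves order $T^d$ of them. We show that a number independent of $T$ and of the resolution suffices. For arbitrary planar images, $k$ random diagonals give a normalized error of order $1/k$ for the power divergences and $1/\sqrt k$ for the Kullback-Leibler divergence. We find the exact worst-case rate in every dimension, with no logarithmic loss, and prove that choosing the diagonals after seeing the images cannot improve it. At any fixed small accuracy, a single set serving all pairs of images requires $\Theta(\log T)$ diagonals. For the quadratic divergence, sampling makes the iteration count of the randomized block method independent of the resolution, which provably fails with pruning alone.

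## 1 INTRODUCTION

Unbalanced Optimal Transport compares positive measures of different masses by charging both for moving mass and for changing it (Liero et al., 2018). Given two measures $\mu,\nu$ on a finite set $X$, the problem is

$$\mathrm{UOT}(\mu,\nu)=\min_{\pi\ge0}\mathrm{UT}(\pi),\qquad \mathrm{UT}(\pi)=\langle c,\pi\rangle+\rho\Big(\mathrm D_\phi(\pi^{(1)}|\mu)+\mathrm D_\phi(\pi^{(2)}|\nu)\Big),\tag{1}$$

where $c$ is the cost, $\pi^{(1)},\pi^{(2)}$ are the marginals of $\pi$, $\mathrm D_\phi$ is a Csiszár divergence, and $\rho>0$.

The *Prune and Split* approach (Anonymous, 2027) removes the arcs of cost larger than $T$ and partitions the others into blocks on which the objective separates. Its Main Diagonal Block (MDB) method then updates one block at a time. On a $d$-dimensional grid, a block collects the arcs $(x,x+z)$ with a common displacement $z$. Theorem 3 of that work bounds the number of blocks by $O(T^d)$, and this number multiplies both the memory and the iteration bound.

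When the same two images are acquired at a higher resolution, $T$, measured in pixels, grows with the side of the grid. The number of blocks then becomes proportional to the number of pixels. We therefore ask whether whole diagonals can be discarded, and how many must be kept. Rounding an optimal plan to a coarse set of displacements does not settle this. Images may vary arbitrarily from one pixel to the next, so a rounded arc may end at a pixel that accepts no mass.

### 1.1 Related Works

Truncation of transport problems was analyzed by Schmitzer (2019), and Auricchio et al. (2026) bound the length of optimal UOT arcs independently of the measures. Such a bound retains every short displacement. Li et al. (2023) sample individual entries of the Sinkhorn kernel, while Xie et al. (2022) draw a new working set at each iteration. Neither approach limits the number of displacements.

The closest approximation result we know is due to Bassetti et al. (2020). For the planar Euclidean cost, they obtain relative error $O(1/k)$ with *flows* along $k$ lattice steps. Other compact flow models appear in (Auricchio et al., 2018). A flow relays mass through intermediate points, so the induced plan can occupy unboundedly many diagonals. Finitely many translations without relays occur in circle squaring (Laczkovich, 1990; Grabowski et al., 2017), where the sets have small boundaries and no cost is minimized. We know of no earlier resolution-independent bound on the diagonals of a nearly optimal plan between arbitrary images.

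Our proofs use several known ideas. Averaging over random translates is classical in covering problems (see Bollobás et al., 2011), and the logarithmic threshold for expansion of abelian Cayley graphs is due to Alon & Roichman (1994). Matching through nested partitions goes back to Dudley (1969); see also Weed & Bach (2019). We index optimal arcs by their midpoints, following Minty (1962) and McCann et al. (2012), or by a transversal section, as is done for transport rays (Caffarelli et al., 2002). The quadratic behavior of the reduced cost also underlies the regularization rates of Carlier et al. (2023). Our iteration bound uses the argument of Lu & Xiao (2015).

### 1.2 Our Contribution

We prove three results.

First, we find the exact worst-case error of plans with $k$ diagonals. This covers every dimension, every cost $\|x-y\|^q$ with $q\ge1$, and every power divergence with $p\in[1,2]$ (Theorems 1 and 2). The rate is attained by a sample that ignores the images. The main tool is a rerouting step which makes the errors of successive dyadic levels summable, and so avoids a logarithmic loss.

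Second, we show that one set of diagonals can serve all pairs of images simultaneously, and that its size must then be logarithmic in the transport range (Theorem 3).

Third, for the quadratic divergence on planar images, we show that the randomized MDB method needs $O(\varepsilon^{-2})$ iterations on the sampled diagonals. On the pruned partition, it can need a number proportional to the number of pixels (Theorem 4).

The proofs are collected in Appendix A.

## 2 PRELIMINARIES AND MODEL DESCRIPTION

Let $X=\{1,\dots,n\}^d$ and $N=n^d$. An *image* is a nonzero function $X\to[0,1]$. We write $|a|$ for the total mass of a measure $a$ and $\|\cdot\|$ for the Euclidean norm. We take

$$c(x,y)=\|x-y\|^q,\qquad \rho=R^q,\qquad q\ge1,\qquad 1\le R\le n,$$

so that $R$ is the transport range in pixels. The divergence is $\mathrm D_\phi(a|\mu)=\sum_{\mu(x)>0}\mu(x)\phi(a(x)/\mu(x))$ if $\operatorname{supp}a\subseteq\operatorname{supp}\mu$, and $+\infty$ otherwise. Here

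$$\phi(t)=\frac{t^p-p(t-1)-1}{p(p-1)}\quad(1<p\le2),\qquad \phi(t)=t\log t-t+1\quad(p=1).$$

Accordingly, all plans are supported in $\operatorname{supp}\mu\times\operatorname{supp}\nu$. The letter $C$ denotes positive constants depending only on $d,p,q$.

**Definition 1.** *The diagonal of $z\in\mathbb Z^d$ is $B_z=\{(x,y)\in X^2:y-x=z\}$. For $S\subset\mathbb Z^d$, let $\mathrm{UOT}_S(\mu,\nu)$ be the minimum of $\mathrm{UT}$ over plans supported in $\bigcup_{z\in S}B_z$, and set*

$$\mathrm{Gap}_S(\mu,\nu)=\frac{\mathrm{UOT}_S(\mu,\nu)-\mathrm{UOT}(\mu,\nu)}{\rho N}.$$

Since $\mathrm{UT}(0)=\rho(|\mu|+|\nu|)/p$, the gap lies in $[0,2]$. If pixels are ordered lexicographically, each cyclic block of (Anonymous, 2027) is, before pruning, a union of at most $2^d$ sets $B_z$. The two ways of counting blocks thus agree up to a constant.

Given a plan $\pi^\star$, let $u=\pi^{\star(1)}/\mu$ and $v=\pi^{\star(2)}/\nu$. On $\operatorname{supp}\mu\times\operatorname{supp}\nu$, define the *reduced cost*

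$$s(x,y)=c(x,y)+\rho\phi'(u(x))+\rho\phi'(v(y)).$$

By convexity, $\pi^\star$ is optimal if and only if $s\ge0$, with equality on its support. For $p=1$, this includes $u,v>0$. We fix an optimal $\pi^\star$ and call the elements of its support *optimal arcs*. On these arcs,

$$u(x)^{p-1}+v(y)^{p-1}=2-(p-1)\frac{c(x,y)}\rho\quad(p>1),\qquad u(x)v(y)=e^{-c(x,y)/\rho}\quad(p=1).\tag{2}$$

The same identities hold on the support of a minimizer of $\mathrm{UOT}_S$. For $p>1$, pruning at any $T\ge2\rho/(p-1)$ therefore changes neither value, and our results apply unchanged to the pruned problem. At $T=2\rho/(p-1)$, there remain $\Theta(R^d)$ diagonals.

We write $\sigma\preceq\tau$ if $\sigma^{(1)}\le\tau^{(1)}$ and $\sigma^{(2)}\le\tau^{(2)}$. We then call $|\tau|-|\sigma|$ the *deficit* of $\sigma$.

**Lemma 1.** *Let $\mathrm{Br}(t,t')=\phi(t)-\phi(t')-\phi'(t')(t-t')\ge0$. Every plan $\pi$ satisfies*

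$$\mathrm{UT}(\pi)-\mathrm{UT}(\pi^\star)=\langle s,\pi\rangle+\rho\sum_x\mu\,\mathrm{Br}\Big(\frac{\pi^{(1)}}\mu,u\Big)+\rho\sum_y\nu\,\mathrm{Br}\Big(\frac{\pi^{(2)}}\nu,v\Big).\tag{3}$$

*If $\pi\preceq\pi^\star$, then*

$$\mathrm{UT}(\pi)-\mathrm{UT}(\pi^\star)\le\langle s,\pi\rangle+4\rho\,(|\pi^\star|-|\pi|).\tag{4}$$

*Moreover, any two optimal arcs $(x,y)$ and $(x',y')$ satisfy*

$$s(x,y')\le c(x,y')+c(x',y)-c(x,y)-c(x',y').\tag{5}$$

## 3 THE SAMPLED DIAGONAL METHOD

Algorithm 1 spends most of its budget on displacements of length about $R$, and geometrically less on shorter and longer ones.

> **Algorithm 1** Diagonal Sampling
>
> **Require:** a budget $k\ge1$, the range $R$, the dimension $d$
>
> 1. Set $S\leftarrow\{0\}$ and $J\leftarrow\lfloor\log_2R\rfloor$.
> 2. For each $j\ge0$, add to $S$ a list of $k_j=\big\lfloor\tfrac{k-1}{6}\,2^{-|j-J|/2}\big\rfloor$ independent uniform elements of $\{-5\cdot2^j,\dots,5\cdot2^j\}^d$.
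> 3. Return $S$.

Since $\sum_{j\in\mathbb Z}2^{-|j|/2}<6$, the output has at most $k$ elements.

### 3.1 The Number of Diagonals

Set

$$d_\star=\begin{cases}\max\{2,d-1\}&q=1,\\ \max\{2,d\}&q>1,\end{cases}\qquad\qquad \gamma=\begin{cases}2/d_\star&1<p\le2,\\ \min\{1/2,\,2/d_\star\}&p=1.\end{cases}$$

**Theorem 1.** *For all $k\ge1$, all $1\le R\le n$, and every pair of images, the set returned by Algorithm 1 satisfies*

$$\mathbb E\,\mathrm{Gap}_S(\mu,\nu)\le C\,k^{-\gamma}.$$

No selection rule has a better worst-case rate, even if it knows the images.

**Theorem 2.** *Let $k\ge1$, and let $R=n$ be sufficiently large in terms of $k,d,p,q$. There are images $\mu,\nu$ such that every $S$ with $|S|\le k$ satisfies*

$$\mathrm{Gap}_S(\mu,\nu)\ge C^{-1}k^{-\gamma}.$$

Theorem 1 fixes the images before $S$ is drawn. If the images may depend on $S$, a logarithm appears.

**Theorem 3.** *(i) For every $\varepsilon\in(0,1)$ and $R\ge1$, there is a set $S$ with $|S|\le C\varepsilon^{-2/\gamma}\log(2R)$ such that $\mathrm{Gap}_S(\mu,\nu)\le\varepsilon$ for all $n\ge R$ and all images.*

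*(ii) If $R=n$ is sufficiently large and $|S|\le\frac14\log_2R$, then some pair of binary images satisfies $\mathrm{Gap}_S(\mu,\nu)\ge C^{-1}$.*

Table 1: Number of diagonals. The last three rows give the worst-case number needed for a sufficiently small gap $\varepsilon$, as $R\to\infty$.

| Diagonals retained | $q=1$ | $q>1$ |
|---|---|---|
| All those within the pruning radius | $\Theta(R^d)$ | $\Theta(R^d)$ |
| Sampled or optimally chosen, $1<p\le2$ | $\Theta(\varepsilon^{-\max\{1,(d-1)/2\}})$ | $\Theta(\varepsilon^{-\max\{1,d/2\}})$ |
| Sampled or optimally chosen, $p=1$ | $\Theta(\varepsilon^{-\max\{2,(d-1)/2\}})$ | $\Theta(\varepsilon^{-\max\{2,d/2\}})$ |
| One set for all images, fixed $\varepsilon$ | $\Theta(\log R)$ | $\Theta(\log R)$ |

**Remark 1.** *If the mean intensities are bounded below, then $\rho N$ is comparable to $\rho(|\mu|+|\nu|)$. In general, the latter cannot replace the former. For $p>1$ and every $k$, the first example in the proof of Theorem 2 has $\mathrm{UOT}_S-\mathrm{UOT}\ge\rho(|\mu|+|\nu|)/8$.*

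### 3.2 The Rerouting Scheme

We prove the upper bounds by rebuilding $\pi^\star$ on the available diagonals. This construction is needed only for the analysis.

An *$L$-cube* is a closed axis-parallel cube of integer side $L\ge1$, and we set $V=(2L+1)^d$. Given measures $a,b$ and a list of displacements, a *greedy pass* visits the list in order. For each $z$ and every $x$, it places the mass $\min\{a(x),b(x+z)\}$ on the arc $(x,x+z)$, and subtracts it from $a(x)$ and $b(x+z)$. It returns a plan and two leftovers $a',b'$.

**Definition 2.** *A deterministic or random list is $(\kappa,L)$-mixing if, for every $\Lambda>0$ and all $0\le a,b\le\Lambda$ supported in a common $L$-cube,*

$$\mathbb E\big[|a'|\,|b'|\big]\le(\Lambda V/\kappa)^2.$$

*A $(\kappa,L)$-batch consists of four independent $(\kappa,L)$-mixing lists.*

**Lemma 2.** *For $0<\kappa<1$, the empty list is $(\kappa,L)$-mixing. For $\kappa\ge1$:*

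*(i) a list of $\lceil2\kappa\rceil$ independent uniform elements of $\{-L,\dots,L\}^d$ is $(\kappa,L)$-mixing;*

*(ii) there is a deterministic $(\kappa,L)$-mixing list of length at most $C\kappa^2\log(2L)$.*

Between measures of equal mass, one pass leaves an expected deficit of at most $\beta=\Lambda V/\kappa$. When the total mass is much larger than $\beta$, we can do better. We exchange the leftovers for a thin layer of the mass already transported, which lowers their maximal intensity, and then match them again.

**Lemma 3.** *Let $\tau$ be a plan of mass $M>0$ whose marginals are bounded by $\Lambda$ and supported in a common $L$-cube. Let $\sigma\preceq\tau$ have deficit $r$, and set $\beta=\Lambda V/\kappa$. From a $(\kappa,L)$-batch one can construct $\sigma'\preceq\tau$ such that $(\sigma'-\sigma)_+$ is supported on the diagonals of the batch and*

$$|(\sigma'-\sigma)_+|\le3r,\qquad \mathbb E\big[M-|\sigma'|\big]\le9\beta\sqrt{\beta/M}.$$

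Applying this step along a dyadic tree gives the central estimate.

**Lemma 4.** *In the setting of Lemma 3, let $\tau$ be the restriction of $\pi^\star$ to a set $G$ of optimal arcs. Suppose that $H>0$ and $w:G\to[0,1)^{d_\star}$ satisfy*

$$s(x,y')\le H\,\|w(x,y)-w(x',y')\|_\infty^2\qquad\text{for all }(x,y),(x',y')\in G.\tag{6}$$

*Given independent $(2^{-i/6}\kappa,L)$-batches for $i\ge0$, there is a plan $\sigma\preceq\tau$ on their diagonals such that*

$$\mathbb E\big[H^{-1}\langle s,\sigma\rangle+M-|\sigma|\big]\le C\,M^{1-\alpha}\beta^\alpha\qquad\text{for all }\alpha\in[0,2/d_\star].$$

## 4 CONSEQUENCES FOR THE MAIN DIAGONAL BLOCK METHOD

We now take $p=2$, for which block minimization has a closed form. By *R-MDB on $S$* we mean the method that starts from $\pi_0=0$ and, at each iteration, minimizes $\mathrm{UT}$ exactly over a uniformly chosen block $B_z$ with $z\in S$. One iteration takes $O(N)$ operations.

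**Theorem 4.** *Let $p=2$.*

*(i) On the set returned by Algorithm 1, the iterates of R-MDB satisfy, for all images and all $t\ge1$,*

$$\mathbb E\,\mathrm{UT}(\pi_t)-\mathrm{UOT}(\mu,\nu)\le\rho N\Big(Ck^{-\gamma}+\frac{5k}t\Big).$$

*(ii) Let $R=n$ be sufficiently large and $\mu=\nu\equiv1$. On the set of all nonempty diagonals that survive pruning at $T=2\rho$, the expected error of R-MDB is at least $\rho N/C$ for every $t\le N/C$.*

For planar images, an expected error $\varepsilon\rho N$ is thus reached with $O(N/\varepsilon)$ variables and $O(\varepsilon^{-2})$ iterations. The constants do not involve the resolution, the range, the smallest intensity, or a quadratic-growth constant.

## 5 CONCLUSION AND LIMITATIONS

For a given pair of images, the number of diagonals needed by a nearly optimal plan is bounded in terms of the accuracy alone, once $d,p,q$ are fixed. We determined the exact order of this number and showed that blind sampling attains it. In low dimension, the divergence changes the exponent: Kullback-Leibler requires quadratically more diagonals than any fixed $p>1$.

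**Limitations:** The guarantees are additive, and the constants are not optimized and grow with $d$. We report no experiments and claim no gain at radii of a few pixels. Coarsening the images can also approximate the optimal value cheaply, whereas our results concern the diagonals of a full-resolution plan. Theorem 4 treats only $p=2$, and the optimal dependence on $\varepsilon$ in Theorem 3 remains open.

## A TECHNICAL APPENDIX

### A.1 Proofs of the Lemmas

**Proof 1 (Proof of Lemma 1).** Since $s=\nabla\mathrm{UT}(\pi^\star)$, identity (3) follows from the definition of $\mathrm{Br}$.

A direct computation gives $\mathrm{Br}(0,u)=u^p/p$. For $u>0$ and $0\le t\le u$, convexity and (2) yield

$$\mathrm{Br}(t,u)\le(1-t/u)\,\mathrm{Br}(0,u)=(u-t)\,u^{p-1}/p\le2(u-t).$$

Points with $u=0$ contribute nothing when $\pi\preceq\pi^\star$. The same bounds hold for $v$, which proves (4).

Finally, $s(x,y)=s(x',y')=0$, so the right-hand side of (5) equals $s(x,y')+s(x',y)$. The second term is nonnegative. ∎

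**Proof 2 (Proof of Lemma 2).** The case $\kappa<1$ follows from $|a|,|b|\le\Lambda V$. Let $W=\{-L,\dots,L\}^d$, which contains all differences of lattice points of an $L$-cube.

(i) Let $a,b$ be the current leftovers and $P=|a||b|$. The next displacement $z$ moves the mass

$$\delta=\sum_x\min\{a(x),b(x+z)\}\ge\Lambda^{-1}\sum_xa(x)b(x+z).$$

Its conditional expectation is therefore at least $P/(\Lambda V)$. The product $P$ decreases by

$$\delta(|a|+|b|-\delta)\ge\delta\max\{|a|,|b|\}\ge\delta\sqrt P.$$

By Jensen's inequality, its expectation $e_t$ after $t$ steps satisfies $e_{t+1}\le e_t-e_t^{3/2}/(\Lambda V)$. As long as $e_{t+1}>0$, convexity of $e\mapsto e^{-1/2}$ gives $e_{t+1}^{-1/2}\ge e_t^{-1/2}+1/(2\Lambda V)$. Hence $e_t\le(2\Lambda V/t)^2$.

(ii) Identify $W$ with the group $\mathbb Z_{2L+1}^d$. By Hoeffding's inequality and a union bound, there is a list $Z$ of length at most $C\kappa^2\log V$ on which every nontrivial character has average of modulus at most $1/\kappa$.

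After the pass, $a'(x)b'(x+z)=0$ for all $x$ and all $z\in Z$. This remains true in the group, since two congruent elements of $W$ are equal. With $P=|a'||b'|$, Parseval's identity and the Cauchy-Schwarz inequality give

$$0=\frac1{|Z|}\sum_{z\in Z}\sum_xa'(x)b'(x+z)\ge\frac PV-\frac{\|a'\|_2\|b'\|_2}\kappa\ge\frac PV-\frac{\Lambda\sqrt P}\kappa.$$

Thus $P\le(\Lambda V/\kappa)^2$. ∎

**Proof 3 (Proof of Lemma 3).** If $M\le4\beta$, the choice $\sigma'=\sigma$ works. Otherwise, set $\theta=\sqrt{\beta/M}<1/2$, so that $\beta^2/(\theta M)=\theta\beta$. We make four passes, one with each list, and estimate each conditionally on the earlier ones.

*Part 1.* Apply the first pass to $(\tau^{(1)}-\sigma^{(1)},\tau^{(2)}-\sigma^{(2)})$ and add its output to $\sigma$. This gives a plan $\sigma_1\preceq\tau$ and leftovers $a,b$ of common mass $r_1$, with $\mathbb Er_1^2\le\beta^2$. If $r_1>\theta M/4$, stop and return $\sigma_1$. This event contributes at most $4\mathbb Er_1^2/(\theta M)\le4\theta\beta$ to the expected deficit.

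*Part 2.* Suppose that $r_1\le\theta M/4$. Apply the second pass to $(a,\theta\sigma_1^{(2)})$ and the third to $(\theta\sigma_1^{(1)},b)$, obtaining plans $\omega_2$ and $\omega_3$. In each pass, the leftover of the scaled marginal has mass at least $\theta(M-r_1)-r_1\ge\theta M/2$. The mixing property therefore gives

$$\mathbb E[r_1-|\omega_2|]\le2\theta\beta,\qquad\mathbb E[r_1-|\omega_3|]\le2\theta\beta.$$

To make room for these plans, we remove from $\sigma_1$ the plans

$$\zeta_2(x,y)=\sigma_1(x,y)\frac{\omega_2^{(2)}(y)}{\sigma_1^{(2)}(y)},\qquad\zeta_3(x,y)=\sigma_1(x,y)\frac{\omega_3^{(1)}(x)}{\sigma_1^{(1)}(x)},$$

where $0/0=0$. Both are at most $\theta\sigma_1$. Moreover, $\zeta_2^{(2)}=\omega_2^{(2)}$ and $\zeta_3^{(1)}=\omega_3^{(1)}$.

*Part 3.* Apply the fourth pass to $(\zeta_2^{(1)},\zeta_3^{(2)})$, obtaining $\omega_4$. Both inputs are bounded by $\theta\Lambda$. Hence the smaller leftover mass, which is $\min\{|\omega_2|,|\omega_3|\}-|\omega_4|$, has expectation at most $\theta\beta$. Set

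$$\sigma'=\sigma_1-\zeta_2-\zeta_3+\omega_2+\omega_3+\omega_4.$$

This plan is nonnegative because $2\theta<1$. Its first marginal is

$$\sigma_1^{(1)}+\omega_2^{(1)}+\big(\omega_4^{(1)}-\zeta_2^{(1)}\big)\le\sigma_1^{(1)}+a=\tau^{(1)},$$

and the second marginal is bounded symmetrically. Its deficit is

$$r_1-|\omega_4|\le(r_1-|\omega_2|)+(r_1-|\omega_3|)+\big(\min\{|\omega_2|,|\omega_3|\}-|\omega_4|\big),$$

which has expectation at most $5\theta\beta$. Together with Part 1, this gives $9\theta\beta$. The total mass added to $\sigma$ is at most $(r-r_1)+3r_1\le3r$. ∎

**Proof 4 (Proof of Lemma 4).** If $M<\beta$, take $\sigma=0$. If $M\ge\beta$, it suffices to treat $\alpha=2/d_\star\le1$.

*Part 1.* We first decide which batch each dyadic cube uses. For a dyadic cube $Q\subseteq[0,1)^{d_\star}$ of side $h_Q$, let $\tau_Q$ be the restriction of $\tau$ to $w^{-1}(Q)$, and let $M_Q$ be its mass. We ignore cubes of mass zero. Define the *rank*

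$$i(Q)=\min\big\{\lfloor\log_2(M_Q/\beta)\rfloor,\ i(\text{parent of }Q)-1\big\},$$

omitting the second term at the root. Ranks strictly decrease along each branch, so the cubes of a given rank $i\in\mathbb Z$ are disjoint. Each has mass at least $2^i\beta$, so there are at most $2^{-i}M/\beta$ of them. Their volumes sum to at most one, and Hölder's inequality gives

$$\sum_{i(Q)=i}h_Q^2\le\big(2^{-i}M/\beta\big)^{1-\alpha}.\tag{7}$$

*Part 2.* Call $Q$ *active* if $i(Q)\ge0$. The active cubes form a finite tree containing the root. Call their inactive children *leaves*, and set $\sigma_Q=0$ for each leaf.

For active $Q$, define $\sigma_Q\preceq\tau_Q$ by applying Lemma 3, with batch $i=i(Q)$, to the sum of the plans of its children. That sum depends only on batches of smaller index. Hence the deficit $r_Q=M_Q-|\sigma_Q|$ satisfies

$$\mathbb Er_Q\le9(2^{i/6}\beta)^{3/2}(2^i\beta)^{-1/2}=9\cdot2^{-i/4}\beta.\tag{8}$$

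Since $\sigma_Q\preceq\tau_Q$, condition (6) gives $s\le Hh_Q^2$ on the support of $\sigma_Q$. The mass added at $Q$ is at most three times the total deficit of its children, whose side is $h_Q/2$. Removing mass cannot increase $\langle s,\cdot\rangle$, because $s\ge0$. Thus the plan $\sigma$ at the root satisfies

$$H^{-1}\langle s,\sigma\rangle+M-|\sigma|\le12\sum_{Q\text{ active or a leaf}}h_Q^2\,r_Q.$$

By (7) and (8), the active cubes contribute at most $CM^{1-\alpha}\beta^\alpha$ in expectation.

*Part 3.* It remains to bound the leaves, for which $r_Q=M_Q$. Starting from a cube $Q$ of rank $i$, climb until the first term in the definition of the rank attains the minimum. After $l\ge0$ steps, we reach a cube $P$ with $i(P)=i+l$ and $M_P<2^{i+l+1}\beta$. Grouping the cubes $Q$ by $l$ and $P$, and using (7), we obtain

$$\sum_{i(Q)=i}h_Q^2M_Q\le\sum_{l\ge0}4^{-l}\,2^{i+l+1}\beta\,\big(2^{-i-l}M/\beta\big)^{1-\alpha}\le4\cdot2^{i\alpha}M^{1-\alpha}\beta^\alpha.$$

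Leaves have negative rank, and summing over $i<0$ completes the proof. ∎

### A.2 Proofs of the Theorems

**Proof 5 (Proof of Theorem 1).** For $k=1$, the bound follows from $\mathrm{Gap}_S\le2$. For $k\ge2$, set

$$\kappa=(k-1)/720,\qquad\kappa_j=2^{-|j-J|/2}\kappa,\qquad L_j=5\cdot2^j.$$

For each $j\ge0$, we use one $(2^{-i/6}\kappa_j,L_j)$-batch for every $i\ge0$, and one extra $(\kappa_j,L_j)$-mixing list, all independent. By Lemma 2, the number of samples required for this $j$ is an integer not exceeding

$$3\kappa_j\Big(1+4\sum_{i\ge0}2^{-i/6}\Big)\le120\kappa_j.$$

The $k_j=\lfloor120\kappa_j\rfloor$ samples of Algorithm 1 therefore suffice. We prove that any such family of lists, for any $\kappa>0$, supports together with $B_0$ a plan of expected error at most $C\rho N\kappa^{-\gamma}$.

We keep $\pi^\star$ unchanged on $B_0$. Any other optimal arc $(x,y)$ has *scale* $j$ if $\ell\le\|y-x\|_\infty<2\ell$, where $\ell=2^j$. We assign it to the half-open dyadic *cell* $\Omega\subset\mathbb R^d$ of side $\ell$ containing $x$. Both endpoints lie in the concentric $L_j$-cube $\Omega^+$. Write $V_j=(2L_j+1)^d$ and $\eta_j=\ell^q/\rho$.

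*Part 1.* We split the arcs assigned to $\Omega$ into at most $11d$ groups, each satisfying (6) with $H=C\ell^q$.

To each arc we attach a point $m$ in the middle half of its segment. If $q>1$, we take the midpoint and use a single group. If $q=1$, we choose a coordinate $e$ with $|y_e-x_e|\ge\ell$, take $m$ with $m_e\in(\ell/2)\mathbb Z$, and group the arcs by $(e,m_e)$.

In both cases, the function

$$g(\xi)=2^{q-1}\big(\|x-\xi\|^q+\|\xi-y\|^q\big)$$

attains its minimum $c(x,y)$ at $m$. Let $(x',y')$ be another arc of the group, with point $m'$. By convexity,

$$c(x,y')\le2^{q-1}\big(\|x-m'\|^q+\|m'-y'\|^q\big),$$

and similarly for $c(x',y)$. Adding these bounds gives $c(x,y')+c(x',y)\le g(m')+c(x',y')$. Hence, by (5),

$$s(x,y')\le g(m')-g(m)\le C\ell^{q-2}\|m'-m\|^2.$$

If $\|m'-m\|\le\ell/8$, the last inequality is Taylor's formula, since $\nabla g(m)=0$ and $m$ is at distance at least $\ell/4$ from $x$ and $y$. Otherwise, it follows from $g\le C\ell^q$ on $\Omega^+$.

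To obtain $w$, subtract the lowest corner of $\Omega^+$ from $m$ and divide by $6\ell$. Then delete the constant coordinate if $q=1$, and pad with zeros up to dimension $d_\star$.

*Part 2.* We next control the intensities. For a nonempty set $G$ of optimal arcs, let $\lambda\le\Lambda$ be the numbers $\max_Gu(x)$ and $\max_Gv(y)$, in increasing order. Define its *weight* as $\mathrm{wt}(G)=\lambda^{1-\gamma}\Lambda^\gamma$.

Since $\mu,\nu\le1$, both marginals of $\pi^\star|_G$ are bounded by $\Lambda$, and one is bounded by $\lambda$. If all endpoints lie in $\Omega^+$, the mass $M$ of $\pi^\star|_G$ is therefore at most $\lambda V_j$, and

$$M^{1-\gamma}(\Lambda V_j/\kappa_j)^\gamma\le V_j\,\kappa_j^{-\gamma}\,\mathrm{wt}(G).\tag{9}$$

We claim the following.

- (a) If $j\le J$, every set of optimal arcs with endpoints in $\Omega^+$ has weight at most $C$.
- (b) For every $j$, the groups of $\Omega$ can be refined so that their weights sum to at most $Ce^{-\eta_j/4}$.

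For $p>1$, both claims follow from (2). Indeed, $u,v\le2^{1/(p-1)}$, and there are no arcs of scale $j$ if $\eta_j>2/(p-1)$.

For $p=1$, we have $\gamma\le1/2$, hence $\mathrm{wt}(G)\le\sqrt{\lambda\Lambda}$. Take two optimal arcs with endpoints in $\Omega^+$. From $s\ge0$ we get $u(x')v(y)\ge e^{-C\eta_j}$. Together with (2), this gives

$$u(x)v(y')=\frac{u(x)v(y)\,u(x')v(y')}{u(x')v(y)}\le e^{C\eta_j},\qquad\frac{u(x)}{u(x')}=\frac{u(x)v(y)}{u(x')v(y)}\le e^{C\eta_j}.$$

If $j\le J$, then $\eta_j\le1$, and the first bound proves (a) and (b). If $j>J$, split each group according to $\lfloor\log u(x)\rfloor$. By the second bound, this gives at most $C\eta_j$ groups. Within each of them,

$$u(x)v(y')\le e\,u(x')v(y')\le e^{1-\eta_j}.$$

The weights thus sum to at most $C\eta_je^{-\eta_j/2}$, which proves (b).

*Part 3.* Apply Lemma 4 with $\alpha=\gamma$ to every group, using the batches of its scale. Only scales with $\ell\le n$ matter, and at most $(2n/\ell)^d$ cells of such a scale meet $X$. Set

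$$E_j=N\kappa_j^{-\gamma}e^{-\eta_j/4}.$$

By (9), (b), and linearity of expectation, the plans built at scale $j$ have total expected deficit at most $CE_j$. Their total expected reduced cost is at most $C\rho\eta_jE_j$.

The bounds $E_j$ are too large at small scales to let us discard the deficits, so we pass them upward. For $j=0,\dots,J$ in order, consider each cell $\Omega$ of side $2^j$. Collect the unused marginals of its groups and the leftovers passed up by its children. Apply a greedy pass with the extra list of scale $j$, and pass the new leftovers up to the parent.

The two inputs have equal mass and are independent of this list. They are dominated by the marginals of $\pi^\star|_G$, where $G$ consists of the arcs assigned to $\Omega$ or to its subcells. All these arcs have endpoints in $\Omega^+$. By the mixing property, (9), and (a), the expected leftover mass is at most

$$\min\{M,\Lambda V_j/\kappa_j\}\le CV_j\kappa_j^{-\gamma}.$$

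Summed over the cells, this is at most $CE_j$. The expected mass entering the passes of scale $j$ is therefore at most $C(E_j+E_{j-1})\le CE_j$, where $E_{-1}=0$. By (5), each unit placed by these passes has reduced cost at most $C\ell^q=C\rho\eta_j$.

Let $\pi\preceq\pi^\star$ be the sum of all the plans constructed, including $\pi^\star|_{B_0}$. Its deficit consists of the leftovers at scale $J$ and the deficits at scales $j>J$. By (4),

$$\mathbb E\,\mathrm{UT}(\pi)-\mathrm{UOT}(\mu,\nu)\le C\rho\Big(\sum_{j\ge0}\eta_jE_j+\sum_{j\ge J}E_j\Big)\le C\rho N\kappa^{-\gamma}.\tag{10}$$

For the last step, note that $2^{q(j-J-1)}\le\eta_j\le2^{q(j-J)}$ and $\kappa_j^{-\gamma}\le2^{|j-J|/2}\kappa^{-\gamma}$. The terms with $j\le J$ decay geometrically because $q\ge1$. Those with $j>J$ are controlled by the factor $e^{-\eta_j/4}$. ∎

**Proof 6 (Proof of Theorem 2).** We give two examples. The first proves the theorem when $d_\star=2$, and also when $p=1$ and $\gamma=1/2$. The second covers the remaining cases.

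*Part 1.* Let $\bar n=\lfloor n/(2\sqrt d)\rfloor$ and $Y=\{1,\dots,\bar n\}^d$, so that $c\le\rho/2$ on $Y\times Y$. Suppose that $\mu,\nu$ are supported in $Y$, and that either $p=1$ or $|\mu|=|\nu|$. With $g=\sqrt{|\mu||\nu|}$, we claim that

$$\nu(\operatorname{supp}\mu+S)\le|\nu|/16\quad\Longrightarrow\quad\mathrm{Gap}_S(\mu,\nu)\ge\frac g{4N}.\tag{11}$$

The function $\psi=\phi(0)-\phi$ is concave, vanishes at $0$, and has maximum $\psi(1)=1/p$. For $a,b>0$ and $m\ge0$,

$$a\psi(m/a)+b\psi(m/b)\le2\sqrt{ab}\;\psi\big(m/\sqrt{ab}\big)\le2\sqrt{ab}/p.$$

The first step is an identity if $p=1$ or $a=b$. For $p>1$, it follows from $a^{1-p}+b^{1-p}\ge2(ab)^{(1-p)/2}$.

A nonzero plan $\pi$ on $S$ reaches only the targets in $\operatorname{supp}\mu+S$. Apply Jensen's inequality and the bound above with $a=|\mu|$, $b=\nu(\operatorname{supp}\mu+S)$, and $m=|\pi|$. This gives $\mathrm{UT}(0)-\mathrm{UT}(\pi)\le\rho g/(2p)$. On the other hand, the plan $\mu\otimes\nu/g$ improves on $\mathrm{UT}(0)$ by at least $\rho g(2/p-1/2)\ge\rho g/p$. Since $p\le2$, (11) follows.

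*Part 2.* Let $\mu$ be the indicator of any $m=\lfloor\bar n^d/(16k)\rfloor$ points of $Y$. Take $\nu=\mathbf 1_Y$ if $p=1$, and $\nu=(m/\bar n^d)\mathbf 1_Y$ if $p>1$. Any $k$ displacements reach at most $km\le\bar n^d/16$ points. For large $n$, (11) gives a gap of at least $k^{-1/2}/C$ if $p=1$, and at least $k^{-1}/C$ if $p>1$.

*Part 3.* Now let $d_\star>2$. Set $h=\lfloor n/(12\sqrt d)\rfloor$, $A=\{2h,\dots,3h\}^d$, and $A'=\{2x:x\in A\}$. Define $u$ on $A$ and $v$ on $A'$ by

$$\rho\phi'(u(x))=\|x\|^q,\qquad\rho\phi'(v(y))=-2^{1-q}\|y\|^q.$$

The right-hand sides have modulus at most $\rho/2$. Since $\log t\le\phi'(t)\le t-1$, we get $u\in[1,2]$ and $v\in[1/2,1]$. Hence $\mu=1/(2u)$ on $A$ and $\nu=1/(2v)$ on $A'$, extended by zero, are images.

The plan with mass $1/2$ on each arc $(x,2x)$, $x\in A$, has reduced cost

$$s(x,x+z)=\|x\|^q+\|z\|^q-2^{1-q}\|x+z\|^q\ge0,$$

with equality at $z=x$. It is therefore optimal.

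Every arc from $A$ to $A'$ has $z\in[h,4h]^d$. If $q>1$, strong convexity of $\|\cdot\|^q$ on this cube gives $s(x,x+z)\ge C^{-1}\rho\|x-z\|^2/h^2$. If $q=1$,

$$s(x,x+z)=\frac{2(\|x\|\|z\|-\langle x,z\rangle)}{\|x\|+\|z\|+\|x+z\|}\ge\frac\rho C\,\Big\|\frac x{\|x\|}-\frac z{\|z\|}\Big\|^2.$$

Fix $z$ and $\delta\in[1/h,1]$. The points $x\in A$ with $s(x,x+z)<\rho\delta^2$ lie in a ball of radius $C\delta h$ if $q>1$. If $q=1$, they lie in a cylinder of radius $C\delta h$ and length $Ch$. In either case, they form a fraction at most $C_1\delta^{d_\star}$ of $A$, for a constant $C_1\ge1$.

Choose $\delta=(2C_1k)^{-1/d_\star}$, which is admissible for large $n$. If $|S|\le k$, at least half of the points $x\in A$ have $s\ge\rho\delta^2$ on all their available arcs. Consider such an $x$ and a plan $\pi$ on $S$.

- If $\pi^{(1)}(x)\ge1/4$, then $x$ contributes at least $\rho\delta^2/4$ to the first term of (3).
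- Otherwise $\pi^{(1)}(x)/\mu(x)\le u(x)/2$, and $x$ contributes at least $\rho\mu(x)\mathrm{Br}(u(x)/2,u(x))\ge\rho/C$ to the second term.

Since $A$ has at least $N/C$ points, $\mathrm{Gap}_S(\mu,\nu)\ge k^{-2/d_\star}/C$. ∎

**Proof 7 (Proof of Theorem 3).** (i) Run the construction of Proof 5 with the deterministic lists of Lemma 2. Then (10) holds without expectation, for all images simultaneously. The number of displacements is at most

$$1+C\kappa^2\sum_{i,j\ge0}2^{-i/3}\,2^{-|j-J|}(j+1)\le1+C\kappa^2\log(2R).$$

It remains to take $\kappa=C\varepsilon^{-1/\gamma}$.

(ii) Let $\bar n$ and $Y$ be as in Proof 6. For large $n$, we have $8^{|S|}\le n^{3/4}<\bar n$. By Dirichlet's simultaneous approximation theorem, there is an integer $1\le t\le8^{|S|}$ such that $\operatorname{dist}(tz_1/\bar n,\mathbb Z)\le1/8$ for all $z\in S$. Consider the striped sets

$$A=\{x\in Y:\operatorname{dist}(tx_1/\bar n,\mathbb Z)\le1/8\},\qquad A'=\{y\in Y:\operatorname{dist}(ty_1/\bar n,\mathbb Z)>1/4\}.$$

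Then $(A+S)\cap A'=\emptyset$. Since $t<\bar n$, the values $tx_1/\bar n$ modulo $1$ are equidistributed over $\{0,1/r,\dots,(r-1)/r\}$ for some $r\ge2$. At least $r/8$ of these values lie in $[0,1/8]$, and at least $r/4$ lie in $(1/4,3/4)$.

Let $\mu$ and $\nu$ be indicators of subsets of $A$ and $A'$ with $\lceil\bar n^d/8\rceil$ points each. By (11), the gap is at least $\bar n^d/(32N)\ge1/C$. ∎

**Proof 8 (Proof of Theorem 4).** (i) We follow Lu & Xiao (2015), in a norm adapted to the intensities. Fix $S$, let $K=|S|\le k$, and let $\sigma$ attain $\mathrm{UOT}_S$. On the available arcs, set

$$\|\xi\|_*^2=\rho\sum_{x,y}\xi(x,y)^2\Big(\frac1{\mu(x)}+\frac1{\nu(y)}\Big).$$

Given the current iterate $\pi$, let $\hat\pi$ minimize the separable function

$$\mathcal Q(\xi)=\langle\nabla\mathrm{UT}(\pi),\xi-\pi\rangle+\tfrac12\|\xi-\pi\|_*^2$$

over $\xi\ge0$. No two arcs of a diagonal share a source or a target. Hence $\mathcal Q(\xi)=\mathrm{UT}(\xi)-\mathrm{UT}(\pi)$ whenever $\xi$ differs from $\pi$ on one diagonal only. The next iterate $\pi^+$ thus replaces one uniformly chosen block of $\pi$ with that of $\hat\pi$.

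For $\Phi(\pi)=\mathrm{UT}(\pi)-\mathrm{UT}(\sigma)+\frac12\|\pi-\sigma\|_*^2\ge0$, we obtain

$$\begin{aligned}K\big(\mathbb E\,\Phi(\pi^+)-\Phi(\pi)\big)&=\mathcal Q(\hat\pi)+\tfrac12\|\hat\pi-\sigma\|_*^2-\tfrac12\|\pi-\sigma\|_*^2\\&\le\mathcal Q(\sigma)-\tfrac12\|\pi-\sigma\|_*^2\\&\le\mathrm{UT}(\sigma)-\mathrm{UT}(\pi).\end{aligned}$$

The first inequality uses the strong convexity of $\mathcal Q$, and the second uses the convexity of $\mathrm{UT}$. The objective does not increase along the iterates, so summation gives

$$\mathbb E\,\mathrm{UT}(\pi_t)-\mathrm{UT}(\sigma)\le K\Phi(0)/t.$$

By (2), the marginals of $\sigma$ are at most $2\mu$ and $2\nu$. Therefore

$$\|\sigma\|_*^2\le\rho\sum_x\frac{\sigma^{(1)}(x)^2}{\mu(x)}+\rho\sum_y\frac{\sigma^{(2)}(y)^2}{\nu(y)}\le8\rho N.$$

Since $\mathrm{UT}(0)\le\rho N$, we get $\Phi(0)\le5\rho N$. Averaging over $S$ and applying Theorem 1 proves (i).

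(ii) Here $\mathrm{UOT}(\mu,\nu)=0$ and $\mathrm{UT}(\pi_0)=\rho N$. The number $K$ of blocks lies between $N/C$ and $2^dN$. With probability at least $1/C$, the first displacement satisfies $n/4\le\|z\|\le n/2$. Its diagonal then has at least $2^{-d}N$ arcs, each of cost at least $4^{-q}\rho$. The first update gives each of them the mass $1-\|z\|^q/(2\rho)\ge3/4$.

These entries do not change until the same block is selected again, so $\mathrm{UT}\ge\rho N/C$ up to that time. For $t\le K/2$, the conditional probability that the block has been selected again is at most $1/2$. The claimed bound follows. ∎
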